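\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\title{A Short Proof that Long Steps of Gradient Descent Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kornowski and Shamir showed that gradient descent can incur a large error right after a step that is long compared to the sum of its predecessors. We prove their theorem in a few lines, with the same constant and no parameter to tune: run the algorithm on a linear function, and only then bend the function upward where the long step begins.
\end{abstract}

\section{Introduction}

Let $f:\reals^d\to\reals$ be convex and $L$-smooth (that is, with an $L$-Lipschitz gradient), and suppose it attains its minimum $f^*$ at $x^*$. From a point $x_0$, gradient descent (GD) with stepsizes $\eta_t\geq 0$ produces the iterates $x_{t+1}=x_t-\eta_t\nabla f(x_t)$. We write $\Sigma_T:=\sum_{t=0}^{T-1}\eta_t$.

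With the constant stepsize $1/L$, the worst-case error decays as $1/T$. Occasional long steps improve on this \citep{grimmer2023,altschuler2025}. In particular, the silver schedule of Altschuler and Parrilo attains the rate $T^{-p}$ at the times $T=2^n-1$, where $p=\log_2(1+\sqrt2)$. \citet{kornowski2024} asked whether one schedule can accelerate GD at \emph{all} times. \citet{zhang2025} found such a schedule, with rate $T^{-2p/(1+p)}$, and this exponent is now known to be optimal (see \citealp{ye2026,jeong2026}).

The main theorem of \citet[Theorem~2]{kornowski2024} identifies the obstacle to such guarantees: after a long step $\eta_T$, the error can be of order
\[
L\|x_0-x^*\|^2\left(\eta_T/\Sigma_T\right)^2 .
\]
Estimates of this form remain an ingredient of the later anytime lower bounds \citep{tsai2026,jung2026,ye2026}. Our aim is to give a simpler proof of this theorem.

\paragraph{Earlier proofs: Choosing the function first vs.\ last.}
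The original proof uses a one-sided Huber function with two parameters, and a lemma showing that four constraints on them can be met simultaneously. The simplest proof we know of in the literature is the last-step case of \citet[Lemma~3.1]{tsai2026}. \citet[Lemma~2]{vernimmen2026} carry out the same computation for gradient norms, and \citet[Eq.~(18)]{jung2026} obtain a two-dimensional variant with a smaller constant. The argument of Tsai et al.\ normalizes $L=1$, $x_0=1$ and $x^*=0$, and tunes the Huber threshold to $\delta=1/(1+\Sigma_T)$. It then shows by induction that $x_t=1-\delta\Sigma_t\geq\delta$ for $t\leq T$, checks that $x_T$ lands exactly on the threshold, and finally evaluates the last step.

All of this work before the last step serves to steer GD to a prescribed point. We avoid it by reversing the order: the iterates come first, and the minimizer is placed afterwards. No normalization, threshold, formula for the intermediate iterates or landing condition is then needed.

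Choosing the function after the run is the classical resisting oracle idea of \citet{nemirovski1983}. The function we end up with is that of Kornowski and Shamir, up to translation and scaling, and the exact ratio in Eq.~\eqref{eq:ratio} below appears in \citet{tsai2026}. Our contribution is the shorter route to them.

\section{Results}

We prove the theorem with its original hypothesis and constant, in dimension one, and from any prescribed initial point.

\begin{theorem}[\citealp{kornowski2024}]\label{thm:main}
Fix $L>0$, $x_0\in\reals$ and nonnegative stepsizes $(\eta_t)_{t=0}^\infty$. Whenever $\min\{\eta_T/2,\,\Sigma_T\}\geq 1/L$, some $L$-smooth convex $f:\reals\to\reals$ with a unique minimizer $x^*\neq x_0$ satisfies
\[
f(x_{T+1})-f^*\;\geq\;\frac{L\,|x_0-x^*|^2}{32}\left(\frac{\eta_T}{\Sigma_T}\right)^2 .
\]
\end{theorem}

The entire proof is in Section~\ref{sec:main}, and it uses no other result. Since it computes the error exactly, it also recovers the failure of the silver schedule to converge in an anytime sense \citep[Corollary~4]{kornowski2024}, with an explicit constant. That schedule is $\eta_t=(1+\rho^{\nu(t+1)-1})/L$, where $\rho=1+\sqrt2$ and $\nu$ is the $2$-adic valuation. For $T=2^n-1$ it has $L\eta_T=\rho^{n-1}+1$ and $L\Sigma_T=\rho^n-1$, the latter by induction on $n$ using $\rho^2=2\rho+1$. Substituting these values in Eq.~\eqref{eq:ratio} gives:

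\begin{corollary}
For the silver schedule and each $n\geq1$, there is an $L$-smooth convex $f:\reals\to\reals$ with $f(x_{2^n})-f^*=\frac{L}{2\rho^2}|x_0-x^*|^2>0$.
\end{corollary}

Our last result is a complement, and plays no role in proving Theorem~\ref{thm:main}. It shows that the constant $1/32$ is optimal, and that an example attaining it in the extremal case must be linear and then quadratic along the trajectory. Thus the hard function itself cannot be traded for a simpler one, such as a quadratic.\footnote{Exact worst cases for two and three steps were studied by \citet{daccache2019} and \citet{eloi2022}. We do not claim that the value $1/8$ below is new.} It also shows that nonnegativity of the stepsizes, which the original proof uses implicitly, cannot be dropped. For both schedules below $\Sigma_T=1/L$ and $\eta_T=2/L$, so the bound in Theorem~\ref{thm:main} reads $\frac L8|x_0-x^*|^2$.

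\begin{proposition}\label{prop:sharp}
Let $f:\reals\to\reals$ be $L$-smooth and convex, with a minimizer $x^*\neq x_0$.
\begin{enumerate}
\item[(i)] If $T=1$ and $(\eta_0,\eta_1)=(1/L,2/L)$, then $f(x_2)-f^*\leq\frac L8|x_0-x^*|^2$. Equality requires that $f$ be affine between $x_0$ and $x_1$, and that $f''=L$ between $x_1$ and $x_2$.
\item[(ii)] If $T=401$ and the schedule consists of $400$ steps of size $1/L$, followed by $-399/L$ and $2/L$, then $f(x_{T+1})-f^*\leq\frac{L}{10}|x_0-x^*|^2$.
\end{enumerate}
\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Run GD from $x_0$ on the linear function $x\mapsto x$. It moves left, by a total of $\Sigma_T$ to reach $x_T$, and by a further $\eta_T$ to reach $x_{T+1}$. Now define
\[
f(x):=x+\frac L2\max\{x_T-x,\,0\}^2 .
\]
Its derivative $\min\{1,\,1+L(x-x_T)\}$ is nondecreasing and $L$-Lipschitz, so $f$ is convex and $L$-smooth. The slope at $x_0,\dots,x_T$ is still $1$, so GD on $f$ produces the same points $x_0,\dots,x_{T+1}$. To the left of $x_T$, the function is the parabola $f^*+\frac L2(x-x^*)^2$ with vertex $x^*=x_T-1/L$. Therefore
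\begin{equation}\label{eq:ratio}
\frac{f(x_{T+1})-f^*}{|x_0-x^*|^2}
=\frac L2\left(\frac{\eta_T-1/L}{\Sigma_T+1/L}\right)^2
\geq\frac L2\left(\frac{\eta_T/2}{2\Sigma_T}\right)^2
=\frac{L}{32}\left(\frac{\eta_T}{\Sigma_T}\right)^2,
\end{equation}
where the inequality is the hypothesis $1/L\leq\min\{\eta_T/2,\,\Sigma_T\}$. \qed

\paragraph{Remarks.}
The proof does not need to know the schedule in advance. Suppose each $\eta_t\geq0$ is chosen by a deterministic rule from the points, values and gradients seen up to time $t$. Since $f$ and $x\mapsto x$ agree in value and slope at $x_0,\dots,x_T$, the rule takes the same steps $\eta_0,\dots,\eta_T$ on both, and the theorem holds for those steps.

The other theorem of \citet[Theorem~1]{kornowski2024}, that a uniform $o(1/T)$ rate requires unbounded stepsizes, follows by bending at $x_T-\Sigma_T$ instead of $x_T$. Then $f(x_T)-f^*=\Sigma_T+\frac1{2L}$ and $|x_0-x^*|=2\Sigma_T+\frac1L$. This gives the familiar Huber bound $f(x_T)-f^*=L|x_0-x^*|^2/(4L\Sigma_T+2)$ (cf.\ \citealp{drori2014}), whose rate is $\Omega(1/T)$ for bounded stepsizes.

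\subsection{Proof of Proposition~\ref{prop:sharp}}

After translating, reflecting and scaling, we may take $L=1$, $x^*=0$, $f^*=0$ and $x_0=1$. Write $g_t=f'(x_t)$. Convexity gives $f(x)\leq xf'(x)$, and smoothness gives $f(x)\leq x^2/2$. Since $0\leq f'(x)\leq x$ for $x\geq0$, both $x_t$ and $g_t$ stay nonnegative and nonincreasing as long as the steps have size $1$.

\emph{(i)} We have $g_1\leq\min\{x_1,g_0\}$ and $x_1+g_0=1$. Hence $g_1\leq\frac12$ and $x_2+3g_1=x_1+g_1\leq1$. If $x_2>0$, then $g_2\leq g_1$ and the AM--GM inequality give
\[
f(x_2)\leq x_2g_1\leq\tfrac1{12}(x_2+3g_1)^2\leq\tfrac1{12}.
\]
Otherwise $|x_2|=2g_1-x_1\leq g_1\leq\frac12$, and so $f(x_2)\leq x_2^2/2\leq\frac18$.

Equality forces $g_0=g_1=x_1=-x_2=\frac12$ and $f(-\frac12)=\frac18$. By monotonicity, $f'$ is then constant on $[\frac12,1]$. Since $f'$ is $1$-Lipschitz and $f'(0)=0$, the values $f'(\frac12)=\frac12$ and $f(-\frac12)=\frac18$ are possible only if $f'(x)=x$ throughout $[-\frac12,\frac12]$.

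\emph{(ii)} For $0\leq k\leq400$, monotonicity of the gradients gives $kg_k\leq x_0-x_k\leq1$ and $x_{400}\leq x_k-(400-k)g_{400}$. Thus
\[
0\leq x_T=x_{400}+399\,g_{400}\leq x_k+k\,g_{400}.
\]
Taking $k=0$ shows that $x_T\leq1$. Taking $k=20$ shows that $f'(x_T)\leq g_{20}+20g_{400}\leq\frac1{20}+\frac{20}{400}=\frac1{10}$. Hence $f(x_T)\leq x_Tf'(x_T)\leq\frac1{10}$. Finally, smoothness gives $f(x_{T+1})\leq f(x_T)-2g_T^2+\frac12(2g_T)^2=f(x_T)$. \qed

\end{document}
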